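\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\OPT}{\textup{OPT}}
\newcommand{\NN}{\textup{NN}}
\newcommand{\RDFS}{\textup{RDFS}}
\newcommand{\RA}{\textup{RA}}
\newcommand{\NNRDFS}{\textup{NN-RDFS}}
\newcommand{\NNRA}{\textup{NN-RA}}
\newcommand{\RNN}{\textup{R-NN}}

\title{Local Policies in Hierarchical Reinforcement Learning:\\
Guarantees from One Telescoping Sum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider an agent that collects $n$ discounted rewards and observes only
their distances from its current position. Zahavy, Hasidim, Kaplan and Mansour
proved that a mixture of Nearest Neighbor and a randomized depth first search
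earns an $\Omega(n^{-2/3}/\log^2 n)$ fraction of the optimal value, and an
$\Omega(n^{-1/2}/\log^2 n)$ fraction when the optimal value is $\Omega(n)$.
We give a short proof of this theorem. Our approach is to write one inequality
for each reward on the optimal tour and to add these inequalities, which
telescope. The proof improves the logarithmic factors and also covers their two
other stochastic policies. In particular, their parameter-free Random Ascent
policy attains both bounds with no logarithmic loss.
\end{abstract}

\section{Introduction}
Knowing the way to each of many destinations is different from knowing a good
order in which to visit them. Hierarchical Reinforcement Learning (RL) separates
the two tasks: options \citep{sutton} reach individual goals, and a higher-level
policy decides which option to run. It is tempting to make this decision by a
fixed rule, such as running the option of highest value \citep{barreto}, and it
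is natural to ask how much such a rule can lose.

\citet{zahavy20} studied this question for deterministic Markov decision
processes (MDPs) with $n$ collectible rewards. There, ordering the options is a
Reward Discounted Traveling Salesman Problem (RD-TSP), whose optimal value we
denote by OPT. A planner that knows all the distances can efficiently earn a
constant fraction of OPT \citep{blum,farbstein}. A \textbf{local policy}, which
sees distances only from the states that it visits, cannot. Zahavy et al.\
showed that in the worst case it earns $O(\OPT/n)$ if it is deterministic and
$O(\OPT/\sqrt n)$ if it is stochastic. They also proposed three stochastic
policies that improve on the Nearest Neighbor (NN) rule, called R-NN, NN-RDFS
and NN-RA.

Their main theorem is the guarantee for NN-RDFS. Its proof first treats a short
segment of the optimal tour. It prunes the long edges, classifies the resulting
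connected components as small or large, and handles the small ones by Jensen's
inequality. Two further steps pass to segments with few rewards and then to the
whole tour.

In this work, we treat the whole tour at once. Stand at any reward on the
optimal tour and look $m$ rewards ahead. Either the discount has dropped
noticeably by then, or all these rewards are close to us. The drops telescope,
so the first reward of NN pays for all places of the first kind. Every place of
the second kind is a good starting point for the random search. No segments or
components are needed.

{\bf Our results:} We prove the NN-RDFS theorem for the original policy and
every discount factor, with explicit constants and smaller logarithmic factors
(Theorem~\ref{thm:rdfs}). The entire proof consists of Lemma~\ref{lem:main}, a
count of the moves of a depth first search, and two substitutions. The same
lemma gives a polynomially better guarantee for NN-RA (Theorem~\ref{thm:ra}) and
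recovers the $\Omega(\log n/n)$ guarantee for R-NN (Theorem~\ref{thm:rnn}). The
table lists the guaranteed fractions of OPT, up to constants.

\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{llll}
\hline
Policy & Instances & \citet{zahavy20} & This paper\\
\hline
NN-RDFS & $\OPT=\Omega(n)$ & $n^{-1/2}/\log^2 n$ & $n^{-1/2}/\log n$\\
        & all              & $n^{-2/3}/\log^2 n$ & $n^{-2/3}/\log^{2/3} n$\\
NN-RA   & $\OPT=\Omega(n)$ & $n^{-2/3}/\log n$   & $n^{-1/2}$\\
        & all              & $n^{-3/4}/\log n$   & $n^{-2/3}$\\
\hline
\end{tabular}
\end{center}

\section{Problem formulation}
We use the model of \citet{zahavy20}. A deterministic MDP has an initial state
$s_0$, a discount factor $0<\gamma<1$, and $n$ states that each hold a unit
reward, available once. The option for reward $v$ follows a shortest path to
$v$, so its value at state $u$ is $\gamma^{d(u,v)}$, where $d$ is the
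shortest-path distance. As in their RD-TSP, the underlying graph is undirected,
so $d$ is a metric.\footnote{Their theorem also needs this. Put $n/2$ rewards on
a one-way path with steps of length $2$. Add one-way edges of length $1$ from
each of them to a private dead-end reward, and from $s_0$ to every reward. For
$\gamma=1-1/n$ we have $\OPT=\Omega(n)$, yet NN-RDFS collects at most two
rewards.}

\begin{definition}[RD-TSP and OPT]
An ordering $v_1,\dots,v_n$ of the rewards has arrival times
$t_j=d(s_0,v_1)+d(v_1,v_2)+\dots+d(v_{j-1},v_j)$ and value
$\sum_{j=1}^n\gamma^{t_j}$. The largest value of an ordering is $\OPT$.
\end{definition}

This is also the optimal value in the MDP, since listing the rewards of any
trajectory by first visit gives arrival times that are no later.

\begin{definition}[Local Policy]
A policy is local if it chooses each option, possibly at random, using only its
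history, its current state, and the values of the options at that state.
\end{definition}

We take the half-life $\log_{1/\gamma}2$ as the unit of length. Thus, whatever
$\gamma$ is, \emph{a reward collected at time $t$ is worth $2^{-t}$.} The name
of a policy also stands for its expected value, logarithms are to base $2$, and
\[
\alpha=\OPT/n\in(0,1].
\]
The proofs apply whether or not the agent picks up rewards that it passes on the
way to its target.

\section{NN and a Random First Pick}
NN always moves to a closest uncollected reward. Its first reward is worth
$a=\max_v 2^{-d(s_0,v)}$, so
\[
a\le \NN \qquad\text{and}\qquad a\le 1.
\]
Each policy below runs NN with probability $1/2$, and otherwise begins by going
to a uniformly random reward. Since $\OPT\le na$, each earns at least
$\OPT/(2n)$. This settles the asymptotic guarantees for bounded $n$, and we
assume from now on that $n\ge16$.

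\begin{definition}[Crowded Reward]
Given real numbers $\theta,m>0$, a reward $v$ is crowded if more than $m$
rewards, counting $v$, are at distance less than $\theta$ from $v$.
\end{definition}

The following lemma shows that it is enough to do well from crowded rewards.

\begin{lemma}\label{lem:main}
Let $0<\theta\le1$ and $m>0$. Let $P$ be a policy that first goes to a uniformly
random reward $v$ and, whenever $v$ is crowded, has collected more than $m$
rewards by time $d(s_0,v)+2$. Then
\begin{equation}\label{eq:main}
\OPT\le \frac{2m}{\theta}\,a+\frac{4n}{m}\,P .
\end{equation}
\end{lemma}

\begin{proof}
Let $v_1,\dots,v_n$ be an optimal ordering, with arrival times $t_j$. Put
$w_j=2^{-t_j}$ for $j\le n$ and $w_j=0$ for $j>n$, so that
$a\ge w_1\ge w_2\ge\cdots$. Let $r=\lfloor m\rfloor$, and let $P(v)$ be the
value of $P$ given that its first pick is $v$. We claim that for every $j\le n$,
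\begin{equation}\label{eq:point}
w_j\le \frac{2}{\theta}\,(w_j-w_{j+r})+\frac{4}{m}\,P(v_j).
\end{equation}
Both terms on the right are nonnegative. If $w_{j+r}\le 2^{-\theta}w_j$, the
first term suffices, because $1-2^{-\theta}\ge\theta/2$ on $[0,1]$. Otherwise
$j+r\le n$ and $t_{j+r}-t_j<\theta$, so the $r+1>m$ rewards $v_j,\dots,v_{j+r}$
show that $v_j$ is crowded. As $d(s_0,v_j)\le t_j$, we get
$P(v_j)\ge m2^{-t_j-2}=mw_j/4$, and the second term suffices.

Now sum \eqref{eq:point} over $j=1,\dots,n$. The left side gives OPT, the
differences telescope to $w_1+\dots+w_r\le ma$, and $\sum_jP(v_j)=nP$.
\end{proof}

\section{NN with Randomized Depth First Search (RDFS)}
We now turn to the main theorem. Algorithm~\ref{alg:rdfs} is the NN-RDFS policy
of \citet{zahavy20}, written in our unit of length. Its depth first search (DFS)
moves forward to the closest uncollected reward if that reward is at distance
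less than $\theta$, and otherwise backtracks along the edge by which it first
reached its current position. The search ends when it is at its root and cannot
move forward.

\begin{algorithm}[ht]
\caption{NN-RDFS}\label{alg:rdfs}
\begin{algorithmic}
\STATE With probability $1/2$, run NN and stop. Otherwise:
\STATE \quad Go to a uniformly random reward $v$
\STATE \quad Draw $i$ uniformly from $\{1,\dots,\lfloor\log n\rfloor\}$ and put
       $\theta=\sqrt{2^i/n}$
\STATE \quad Run DFS with root $v$ and threshold $\theta$, then finish with NN
\end{algorithmic}
\end{algorithm}

\begin{theorem}[NN-RDFS Performance]\label{thm:rdfs}
For every instance with $n$ rewards and every $\gamma$,
\[
\frac{\NNRDFS}{\OPT}\ge
\max\left\{\frac{\alpha}{64\sqrt n\,\log n},\ \frac{1}{12\,(n\log n)^{2/3}}\right\}.
\]
In particular, the ratio is $\Omega(n^{-1/2}/\log^2n)$ if $\OPT=\Omega(n)$, and
it is always $\Omega(n^{-2/3}/\log^2n)$.
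\end{theorem}

\begin{proof}
Let $\RDFS_\theta$ be the second branch of the algorithm with a fixed threshold
$\theta$. Every threshold that can be drawn satisfies $\theta\le1$ and
\begin{equation}\label{eq:mix}
\NNRDFS\ge \frac a2+\frac{\RDFS_\theta}{2\log n}.
\end{equation}
Lemma~\ref{lem:main} applies to $\RDFS_\theta$ whenever $m\theta\le1$. Indeed,
let the root $v$ be crowded. As long as at most $m$ rewards have been collected,
an uncollected reward is at distance less than $\theta$ from $v$, so the search
has not ended. Each forward move collects a new reward, and backward moves never
outnumber forward moves. Hence more than $m$ rewards are collected within $2m$
moves from $v$, which take time at most $2m\theta\le2$.

\textbf{First bound.} Take $\theta=\sqrt{2/n}$ and $m=\theta\,\OPT/4$, so that
$m\theta=\alpha/2\le1$. Since $a\le1$, the first term of \eqref{eq:main} is at
most $\OPT/2$. Therefore
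\begin{equation}\label{eq:large}
\frac{\RDFS_\theta}{\OPT}\ge\frac{m}{8n}=\frac{\alpha\theta}{32}
\ge\frac{\alpha}{32\sqrt n},
\end{equation}
and \eqref{eq:mix} gives the bound.

\textbf{Second bound.} Let $K=(n\log n)^{1/3}$, which lies in $[\sqrt2,\sqrt n]$
as $n\ge16$. The possible values of $1/\theta$ descend from $\sqrt{n/2}$ to
below $\sqrt2$ by factors of $\sqrt2$, so one of them lies in $[K/\sqrt2,K]$.
Take this $\theta$ and $m=1/\theta$. By \eqref{eq:main} and \eqref{eq:mix},
\[
\OPT\le 2K^2a+\frac{4\sqrt2\,n}{K}\,\RDFS_\theta
=K^2\left(2a+\frac{4\sqrt2\,\RDFS_\theta}{\log n}\right)
\le 12K^2\cdot\NNRDFS. \qedhere
\]
\end{proof}

The remaining logarithms come only from drawing $\theta$ among
$\lfloor\log n\rfloor$ values. If the policy instead draws it uniformly from
$\{\sqrt{2/n},\,n^{-1/3}\}$, then $2\log n$ becomes $4$ in \eqref{eq:mix}, and
the same two substitutions give ratios of $\Omega(\alpha/\sqrt n)$ and
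$\Omega(n^{-2/3})$.

\section{NN with a Random Ascent (RA)}
The NN-RA policy of \citet{zahavy20} has no threshold to draw
(Algorithm~\ref{alg:ra}). Their analysis places its first pick in a connected
component, whose diameter may grow with its size, and this costs a polynomial
factor. Lemma~\ref{lem:main} places the first pick at the center of a small ball
with many rewards, and the cost disappears.

\begin{algorithm}[ht]
\caption{NN-RA}\label{alg:ra}
\begin{algorithmic}
\STATE With probability $1/2$, run NN and stop. Otherwise run RA:
\STATE \quad Go to a uniformly random reward $v$
\STATE \quad Visit the other rewards in nondecreasing order of distance from $v$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[NN-RA Performance]\label{thm:ra}
For every instance with $n$ rewards and every $\gamma$,
\[
\frac{\NNRA}{\OPT}\ge\max\left\{\frac{\alpha}{64\sqrt n},\ \frac1{8n^{2/3}}\right\}.
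\]
\end{theorem}

\begin{proof}
Let $\theta\le1$ and $m\theta\le1$, and let $v$ be crowded. As long as at most
$m$ rewards have been collected, the next target of RA is within $\theta$ of
$v$. So at most $m$ moves from $v$, each of length at most $2\theta$, bring the
count above $m$, and Lemma~\ref{lem:main} applies to RA.

With $\theta=\sqrt{2/n}$ and $m=\theta\,\OPT/4$ we obtain \eqref{eq:large} for
RA, and $\NNRA\ge\RA/2$ gives the first bound. With $m=1/\theta=n^{1/3}$ we
obtain $\OPT\le n^{2/3}(2a+4\,\RA)\le 8n^{2/3}\cdot\NNRA$.
\end{proof}

\section{Random-NN}
The last policy of \citet{zahavy20} is R-NN. With probability $1/2$ it runs NN.
Otherwise it goes to a uniformly random reward and runs NN from there.

\begin{theorem}[R-NN Performance]\label{thm:rnn}
For every instance with $n$ rewards and every $\gamma$,
$\RNN/\OPT=\Omega(\log n/n)$.
\end{theorem}

\begin{proof}
Let $P$ be the second branch, and take $m=\frac12\log n$ and $\theta=2^{-m}$.
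Suppose that the first pick $v$ is crowded, and let $T_\ell$ be the total length
of the first $\ell$ moves from $v$. If at most $m$ rewards have been collected
after these moves, an uncollected reward is within $\theta$ of $v$, and hence
within $T_\ell+\theta$ of the agent. Thus $T_{\ell+1}\le2T_\ell+\theta$, with
$T_0=0$. At most $m$ moves bring the count above $m$, and they take time at most
$(2^m-1)\theta\le1$. Lemma~\ref{lem:main} now gives
\[
\OPT\le a\sqrt n\,\log n+\frac{8n}{\log n}\,P
=O\left(\frac n{\log n}\right)\cdot\RNN. \qedhere
\]
\end{proof}

\section{Related work}
{\bf Guarantees for local policies} were introduced by \citet{zahavy18} and
developed by \citet{zahavy20}. These papers prove the theorem titled ``NN-RDFS
Performance'' by essentially the same argument, and we know of no other proof.
The model and the three policies are theirs. So are the idea of balancing the
first reward of NN against a lucky random pick, the use of the fact that DFS
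walks each edge at most twice, and the doubling recurrence in the proof of
Theorem~\ref{thm:rnn}. Our contribution is inequality~\eqref{eq:point}, which
replaces their decomposition into segments and components. It is a discounted
form of a folklore double count: each edge of a path lies in at most $r$ windows
of $r$ consecutive edges.

A different line of work studies {\bf planning with all distances known}.
\citet{blum} gave the first constant-factor approximation for the RD-TSP, and
the rescaling to $\gamma=1/2$ goes back to them. \citet{farbstein} improved the
factor to about $0.19$. These algorithms are not local, and we do not use them.

\section{Conclusions}
We derived the guarantees for all three stochastic local policies from one
telescoping sum. To analyze another policy of this kind, one only has to check
how many rewards it collects from a crowded starting point. We do not close the
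gap between the $\Omega(n^{-2/3})$ guarantee and the $O(n^{-1/2})$ impossibility
result of \citet{zahavy20}. Their hard instances have $\OPT=\Theta(\sqrt n)$, so
they also do not determine whether $n^{-1/2}$ is the best possible ratio when
$\OPT=\Omega(n)$.

\begin{thebibliography}{9}

\bibitem[Barreto et~al.(2017)]{barreto}
A.~Barreto, W.~Dabney, R.~Munos, J.~J. Hunt, T.~Schaul, H.~van Hasselt, and
D.~Silver.
Successor features for transfer in reinforcement learning.
In \emph{Advances in Neural Information Processing Systems}, 2017.

\bibitem[Blum et~al.(2007)]{blum}
A.~Blum, S.~Chawla, D.~R. Karger, T.~Lane, A.~Meyerson, and M.~Minkoff.
Approximation algorithms for orienteering and discounted-reward TSP.
\emph{SIAM Journal on Computing}, 37(2):653--670, 2007.

\bibitem[Farbstein and Levin(2018)]{farbstein}
B.~Farbstein and A.~Levin.
Discounted reward TSP.
\emph{Algorithmica}, 2018. doi:10.1007/s00453-016-0264-2.

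\bibitem[Sutton et~al.(1999)]{sutton}
R.~S. Sutton, D.~Precup, and S.~Singh.
Between MDPs and semi-MDPs: A framework for temporal abstraction in
reinforcement learning.
\emph{Artificial Intelligence}, 112:181--211, 1999.

\bibitem[Zahavy et~al.(2018)]{zahavy18}
T.~Zahavy, A.~Hasidim, H.~Kaplan, and Y.~Mansour.
Hierarchical reinforcement learning: Approximating optimal discounted TSP using
local policies. arXiv:1803.04674, 2018.

\bibitem[Zahavy et~al.(2020)]{zahavy20}
T.~Zahavy, A.~Hasidim, H.~Kaplan, and Y.~Mansour.
Planning in hierarchical reinforcement learning: Guarantees for using local
policies. In \emph{Algorithmic Learning Theory}, PMLR 117:906--934, 2020.
arXiv:1902.10140.

\end{thebibliography}
\end{document}
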